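# Distributed Detection over Time Varying Networks with Finite-Rate Links: Exact Bayes Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best decay rate of the Bayes error probability for Gaussian detection over a time varying network whose links carry finitely many bits. Two sensors observe i.i.d. samples from one of two nondegenerate bivariate Gaussian laws, the other nodes relay, and the link capacities have time averages.

Suppose first that the observations are uncorrelated under one hypothesis, as for a random signal in white noise. We give the optimal exponent over all interactive protocols, at every rate, as an explicit function of the average minimum cut. A running detector that works in real time and without feedback comes arbitrarily close to it.

Suppose next that the observations are correlated, with the same sign, under both hypotheses. We give the optimal exponent over forward protocols, in which all samples are available in advance and the deciding sensor sends only a bounded header before it decides. Interaction can then save at most $\mathcal C$ nats per sample, where $\mathcal C$ is the Chernoff information.

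Both formulas cover the whole trade-off between the false alarm and miss exponents. For $N$ sensors that observe a common Gaussian signal in white noise we obtain a cut-set bound, which is tight when one cut is the only bottleneck.

## I. Introduction

We study how fast the probability of detection error can decay in a time varying network with no fusion center. Bajović, Jakovetić, Xavier, Sinopoli and Moura [1] showed that running consensus [2] attains the Chernoff information on every network that is connected over windows of bounded length. Their hypotheses share one covariance matrix. The log-likelihood ratio (LLR) is then a sum of local terms, and the network only has to add them up.

This fails as soon as the signal is random. The LLR then contains products of observations made at different nodes, and the exponent depends on how many bits the network can move. We compute this dependence exactly for two Gaussian sensors.

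Our main result, Theorem 4, treats observations that are uncorrelated under $H_0$. It shows that running detection is still optimal. One sensor quantizes its data block by block, and the other keeps a running LLR. No protocol has a better exponent, even with unlimited rounds of interaction and all the data in advance. Theorem 8 treats spatially correlated noise under forward protocols, where the optimal scheme also uses binning.

We briefly recall earlier work. The results of [1] have been extended to random networks and non-Gaussian data [3], and refined to constant factors [4], always with a separable LLR. Testing under a rate constraint goes back to Ahlswede and Csiszár [5], Han [6], and Shimokawa, Han and Amari [7]. The exact results at positive rate concern the Stein regime, in which only one error probability decays exponentially. They cover testing against independence [5], [8], against conditional independence [9] and, recently, against dependence [10]. Bounds for Gaussian correlations appear in [9], [11].

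The Bayes problem needs both error probabilities to decay exponentially. For this regime, Han and Kobayashi [12] and Weinberger and Kochman [13] gave achievable exponents, and the converse stated in [13] is the centralized bound. We know of no earlier matching converse at general positive rates for a nonseparable Gaussian problem, either one-way or interactive.

Our schemes are Gaussian versions of those in [7], [12], and the new part is the converse. A Stein bound for each hypothesis is not enough, because a protocol may communicate differently depending on the decision it is heading for. We therefore stop the protocol when its internal information, in the sense of [14], reaches a critical level. Beyond that level it cannot afford to decide $H_1$, even if we change the coupling between the sensors. For forward protocols we vary the correlation instead of the stopping time.

Several tools are borrowed. Conditioning on the past of one sequence and the future of the other is due to Kaspi [15], and also underlies the general Stein converse presented in [10]. Lemma 5 uses the rotation method of Geng and Nair [16], and its case $c'=0$ is a form of Courtade's strong entropy power inequality [17]. Conditioning on a decision region is the change of measure of [18].

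**Paper organization.** Section II collects background, Section III gives the data and network models, and Section IV discusses centralized detection. Section V presents the running detector and proves that it is optimal. Section VI treats correlated noise. Section VII is a summary.

## II. Background

### A. Gaussian pairs

Logarithms are natural. We write $D$, $H$ and $h$ for divergence, entropy and differential entropy. Let $\mathcal F_c^n$ be the set of probability densities on $\mathbb R^n\times\mathbb R^n$ of the form $f(x)g(y)e^{c\,x\cdot y}$. Define

$$F(\kappa)=\max_{|r|<1}\{\kappa r+\tfrac12\log(1-r^2)\},\qquad d(t,\kappa)=F(\kappa)-\kappa t-\tfrac12\log(1-t^2).$$

The maximizer $\varrho(\kappa)=F'(\kappa)$ solves $r/(1-r^2)=\kappa$, and $\kappa\varrho(\kappa)=(\sqrt{1+4\kappa^2}-1)/2$. A Gaussian law in $\mathcal F_c^1$ with standard deviations $\sigma_x,\sigma_y$ has correlation $\varrho(c\sigma_x\sigma_y)$. The number $d(t,\kappa)$ is the divergence between Gaussian pairs with equal marginals and correlations $t$ and $\varrho(\kappa)$.

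### B. Known results

Let $\nu$ be the standard Gaussian measure on $\mathbb R^k$. Let $X,Y\sim\nu$ have coordinatewise correlation $t\in[0,1)$, and put $O_tf(y)=\mathbb E[f(X)\mid Y=y]$. We use the following facts.

1. *Entropic couplings* [19], [20]. Let $p_X,p_Y$ have finite second moments, and let $c\ge0$. There are $\varphi\in L^1(p_X)$ and $\psi\in L^1(p_Y)$ such that $e^{\varphi(x)+\psi(y)+c\,x\cdot y}\,p_X\otimes p_Y$ is a coupling of $p_X$ and $p_Y$.
2. *Positivity.* By the Hermite expansion, $O_tO_{t'}=O_{tt'}$ and $\int fO_tf\,d\nu\ge(\int f\,d\nu)^2$.
3. *Reverse hypercontractivity* [21]. $\mathbb P(X\in A,Y\in B)\ge(\nu(A)\nu(B))^{1/(1-t)}$.
4. *Poincaré inequality.* $\mathrm{Var}_\nu f\le\int|\nabla f|^2d\nu$.
5. *Data processing.* $-\log P(\mathcal E)\le(D(q\|P)+\log2)/q(\mathcal E)$ for every law $q$ and event $\mathcal E$.

## III. Distributed Detection Model: Data and Network Models

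### A. Data model

Sensors 1 and 2 observe $X=(X_1,\dots,X_k)$ and $Y=(Y_1,\dots,Y_k)$. Under $H_l$, $l=0,1$, the pairs $(X_j,Y_j)$ are i.i.d. with law $P_l=\mathcal N(m_l,S_l)$, where $S_l$ is positive definite. Put $\Lambda_l=S_l^{-1}$ and $c_l=-[\Lambda_l]_{12}$. Then $P_l\in\mathcal F^1_{c_l}$, and $c_l$ has the sign of the correlation.

We assume that the two correlations do not have strictly opposite signs. After changing the sign of $Y$ and relabeling the hypotheses if necessary,

$$0\le c_0\le c_1 .$$

Except in Corollary 7, the other nodes observe nothing.

### B. Network model and protocols

In slot $j$ the undirected link $e$ carries $b_e(j)$ bits in total, with $b_e(j)=0$ when it is down.

**Assumption 1.** The averages $\bar b_e=\lim_k\frac1k\sum_{j\le k}b_e(j)$ exist and are finite. The links with $\bar b_e>0$ form a connected graph.

Let $R>0$ be $\log 2$ times the minimum cut between sensors 1 and 2 for the capacities $\bar b_e$.

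The direction of each bit is scheduled in advance. Its value may depend on the sender's observations, on the bits it has received, and on shared randomness. All nodes decide after slot $k$. We distinguish three classes of protocols.

- In a *batch* protocol, all $k$ samples are available from the first slot. This is the largest class.
- In a *real-time* protocol, sample $j$ becomes available in slot $j$, and the rules do not depend on the horizon.
- A *forward* protocol is a batch protocol in which sensor 2 uses $Y$ only twice. It first computes a header whose length is bounded in $k$, and at the end it makes the decision, which the other nodes copy.

Let $\alpha(k)$ and $\beta(k)$ be the false alarm and miss probabilities at a given node. For $\gamma\in\mathbb R$ put

$$P^e_\gamma(k)=\alpha(k)+e^{k\gamma}\beta(k).$$

For $\gamma=0$ this has the exponent of the Bayes error with any fixed positive priors. Varying $\gamma$ traces the trade-off between the two exponents.

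We call $E$ the *optimal exponent* of a class if two conditions hold. Every sequence of protocols in the class has $\limsup-\frac1k\log P^e_\gamma(k)\le E$ at every node. For every $\epsilon>0$, some sequence has $\liminf-\frac1k\log P^e_\gamma(k)\ge E-\epsilon$ at all nodes.

**Lemma 2.**

(a) For upper bounds on the exponent it suffices to consider deterministic two-party protocols that exchange $kR+o(k)$ nats in a fixed speaking order, the last bit being the decision. A forward protocol reduces to the header, one message from sensor 1 with $e^{kR+o(k)}$ values, and the decision.

(b) A stream of rate below $R$ can be carried from sensor 1 to sensor 2 with delay $o(k)$. At the same time, sensor 2 can send headers and decisions to all nodes with delay $o(k)$.

*Proof.* (a) Fix the shared randomness at a value for which $P_\gamma^e(k)$ is at most its average. Let each party simulate one side of a minimum cut.

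(b) Reserve a small fraction of every link for the messages of sensor 2. Decompose a maximum flow in the remaining average capacities into paths, and divide the stream and the links among the paths in fixed proportions. A queue with cumulative arrivals $A(k)=fk+o(k)$ and cumulative service $B(k)=fk+o(k)$ has departures $\min_{j\le k}\{A(j)+B(k)-B(j)\}=fk+o(k)$. Apply this link by link. ∎

In a two-party protocol, the inputs that produce a given transcript prefix form a rectangle $A\times B$.

## IV. Centralized Detection

The best centralized Bayes exponent is the Chernoff information $\mathcal C=\min_T\max_lD(T\|P_l)$. If $P_0\ne P_1$, the minimum is attained by a law $T\propto P_0^{1-\theta}P_1^\theta$ with $0<\theta<1$, and both divergences then equal $\mathcal C$ [22]. The LLR is separable exactly when $c_0=c_1$.

We split the divergence into a part that the sensors see locally and a part that they do not. A *profile* $\tau=(\mu_x,\mu_y,\sigma_x,\sigma_y)$ lists two means and two positive standard deviations. Let $N_{\tau,t}$ be the Gaussian law with profile $\tau$ and correlation $t$. Put $\mu=(\mu_x,\mu_y)^\top$, $\kappa_l=c_l\sigma_x\sigma_y$ and $r_l=\varrho(\kappa_l)$. Then

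$$D(N_{\tau,t}\|P_l)=I_l(\tau)+d(t,\kappa_l),$$

where

$$I_l(\tau)=\tfrac12(\mu-m_l)^\top\Lambda_l(\mu-m_l)+\tfrac12\big([\Lambda_l]_{11}\sigma_x^2+[\Lambda_l]_{22}\sigma_y^2\big)-1-\log(\sigma_x\sigma_y)-\tfrac12\log\det\Lambda_l-F(\kappa_l).$$

The following function will describe quantized data. For $a\in[0,1)$ and $|\omega|<1$, put

$$\Gamma_l(\tau,a,\omega)=I_l(\tau)+F(\kappa_l)-\kappa_la\omega-\tfrac12\log(1-\omega^2)-F\big(\kappa_l\sqrt{(1-a^2)(1-\omega^2)}\big),\tag{1}$$

and set $\Gamma_l=\infty$ at $|\omega|=1$.

Let $K$ be the $3\times3$ correlation matrix with off-diagonal entries $a,\omega,\xi$. Then $\Gamma_l-I_l$ is the minimum over $\xi$ of $F(\kappa_l)-\kappa_l\xi-\frac12\log\frac{\det K}{1-a^2}$. This expression is jointly convex in $(\omega,\xi)$ and is at least $d(\xi,\kappa_l)$. Hence **$\Gamma_l$ is convex in $\omega$, with minimum $I_l(\tau)$ at $\omega=ar_l$.**

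For $t\in[0,1)$ and $s\ge0$, define $a$ and $z_s$ by

$$e^{2s}=\frac{1-a^2t^2}{1-a^2},\qquad z_s=\sqrt{(1-a^2)(1-a^2t^2)}.\tag{2}$$

Then $z_s\,te^{-s}=t(1-a^2)$ and $1-t^2e^{-2s}=(1-t^2)/(1-a^2t^2)$. Substituting in (1) gives

$$G_l(\tau,t,s):=\Gamma_l(\tau,a,at)=D(N_{\tau,t}\|P_l)-d(te^{-s},z_s\kappa_l).\tag{3}$$

In particular, $G_l(\tau,r_l,s)=I_l(\tau)$.

## V. Distributed Detection Algorithm

### A. Running detection with a quantized stream

For a block of $n$ samples, let $\hat\tau$ be the empirical profile. Let $\hat x,\hat y$ be the centered data vectors scaled to unit length. They lie on the unit sphere of $\mathbf 1^\perp$.

**Lemma 3.** Fix $a\in[0,1)$. There are codebooks of $(1-a^2)^{-n/2}e^{o(n)}$ unit vectors, and maps $\hat x\mapsto w$ into them, such that $\hat\omega=\langle w,\hat y\rangle$ satisfies

$$P_l^n\big((\hat\tau,\hat\omega)\in\mathcal K\big)\le\exp\Big(-n\min_{\mathcal K}\Gamma_l(\tau,a,\omega)+o(n)\Big)$$

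for every compact $\mathcal K$. For every $M$, there is a compact box of profiles whose complement has probability at most $e^{-Mn}$ under both hypotheses, for large $n$.

*Proof.* Draw the codewords at random and take a union bound over a $1/n$-net. This gives a codebook in which every $\hat x$ has a codeword with $\langle\hat x,w\rangle=a+o(1)$, uniformly.

Take Lebesgue measure for $\hat\tau$ and uniform measures for $\hat x,\hat y$. In polar coordinates, the density of $(\hat\tau,\hat x,\hat y)$ is

$$\exp\big(-n[I_l(\hat\tau)+F(\kappa_l)-\kappa_l\langle\hat x,\hat y\rangle]+O(\log n)\big),$$

uniformly on compact sets of profiles. Given $\hat x$, write

$$\langle\hat x,\hat y\rangle=a\hat\omega+\sqrt{(1-a^2)(1-\hat\omega^2)}\,\zeta+o(1),$$

where $\zeta$ is the cosine of the angle between the components of $\hat x$ and $\hat y$ orthogonal to $w$. For uniform $\hat y$, the pair $(\hat\omega,\zeta)$ has density proportional to $(1-\hat\omega^2)^{(n-4)/2}(1-\zeta^2)^{(n-5)/2}$. Maximizing over $\zeta$ gives (1). The last claim follows from the Gaussian and chi-square tail bounds. ∎

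The *running detector* uses a fixed block length $n$ and $a=\sqrt{1-e^{-2R}}$. Partition a large box of profiles, times $[-1,1]$, into finitely many small product cells. Treat the outside of the box as one more cell.

For each block, sensor 1 sends $w$ and the cell of its own mean and standard deviation. It skips a small fraction of the blocks, so that the stream has rate below $R$. Sensor 2 computes the cell $Z$ of $(\hat\tau,\hat\omega)$ and updates

$$\mathcal D\leftarrow\mathcal D+\log\frac{P_1^n(Z)}{P_0^n(Z)}.$$

At time $k$ it decides $H_1$ if $\mathcal D>-k\gamma$, and it passes the decision on. Sensor 1 uses no feedback.

### B. Asymptotic optimality among all protocols

Let $c_0=0$ and $c=c_1$. For $\theta\in[0,1]$ put

$$\Lambda_\theta=(1-\theta)\Lambda_0+\theta\Lambda_1,\qquad A_\theta=\sqrt{\det\Lambda_\theta+\theta^2c^2e^{-2R}},$$

and

$$\begin{aligned}e_\theta(R)={}&\tfrac{\theta(1-\theta)}2(m_1-m_0)^\top\big(\theta S_0+(1-\theta)S_1\big)^{-1}(m_1-m_0)+\tfrac{1-\theta}2\log\det S_0+\tfrac\theta2\log\det S_1\\&+\min_{z>0}\big\{A_\theta z-\log z-1-\theta F(ce^{-R}z)\big\}.\end{aligned}\tag{4}$$

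**Theorem 4.** Let Assumption 1 hold, and let the observations be uncorrelated under $H_0$. For every $\gamma$, the optimal exponent over all batch protocols is

$$E_\gamma(R)=\max_{0\le\theta\le1}\{e_\theta(R)-\theta\gamma\}.$$

The running detector approaches it at every node, so it is also the optimal exponent over real-time protocols.

The proof needs two lemmas, which hold for all $c_0\geq 0$. For a density $p$ on $\mathbb R^n\times\mathbb R^n$ with finite second moments, put

$$\eta(p)=h(X|Y)+h(Y|X)-n\log(2\pi e).$$

Fix $c\ge0$ and $c'\geq 0$. For $z>0$ let $r=\varrho(cz)$, and define a function $\ell$ parametrically by

$$\eta=\log\big(z(1-r^2)\big),\qquad\ell(\eta)=d(r,c'z).\tag{5}$$

These are the values of $\eta(p)$ and $D(p\|q)$ for Gaussian laws $p\in\mathcal F_c^1$ and $q\in\mathcal F^1_{c'}$ with equal marginals and $\sigma_x\sigma_y=z$.

**Lemma 5.** Let $\eta_0$ be given by (5) for some $z>0$, and let $\lambda=\ell'(\eta_0)$. Then $\lambda\ge0$. If $p\in\mathcal F_c^n$ has finite second moments and finite $\eta(p)$, and $q\in\mathcal F_{c'}^n$, then

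$$D(p\|q)\ge n\ell(\eta_0)+\lambda\big(\eta(p)-n\eta_0\big).$$

*Proof. Step 1: convexity.* Put $\kappa=cz$, $\kappa'=c'z$ and $W=\sqrt{1+4\kappa^2}$. Since $1-r^2=2/(W+1)$, we have

$$z\frac{d\eta}{dz}=\frac1W,\qquad z\frac{dr}{dz}=\frac rW,\qquad z\frac{d\ell}{dz}=\kappa'\varrho(\kappa')-\kappa'r+\frac{(\kappa-\kappa')r}{W}.$$

Therefore

$$\ell'(\eta)=\tfrac12\Big[\sqrt{(1+4c^2z^2)(1+4c'^2z^2)}-1-4cc'z^2\Big].$$

By the Cauchy–Schwarz inequality this is positive unless $c=c'$, in which case the lemma is trivial. By the arithmetic-geometric mean inequality, its derivative in $z^2$ is nonnegative. So $\ell$ is convex, and we may assume $\lambda>0$.

*Step 2: chain rule.* For $\epsilon>0$ let

$$\Phi(p,q)=D(p\|q)-\lambda\eta(p)+\epsilon\,\mathbb E_p(|X|^2+|Y|^2).$$

Let $\Phi^\star$ be its infimum for $n=1$, over the pairs allowed in the lemma. We may assume $D(p\|q)<\infty$.

Put $U_i=(X_{<i},Y_{>i})$, and let $p_{i,u}$ be the law of $(X_i,Y_i)$ given $U_i=u$ under $p$. By the product form of $p$, we have $p_{i,u}\in\mathcal F_c^1$. Moreover, $X_i$ is independent of $Y_{<i}$ given $(U_i,Y_i)$, and $Y_i$ is independent of $X_{>i}$ given $(U_i,X_i)$. The same independences hold under $q$.

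Define $q_{i,u}(x,y)=p(Y_i=y\mid u)\,q(X_i=x\mid u,Y_i=y)$, which lies in $\mathcal F_{c'}^1$. Expand $X$ given $Y$ in increasing order, and $Y$ given $X$ in decreasing order. This gives

$$D(p\|q)\ge\mathbb E_p D(p_{X|Y}\|q_{X|Y})=\sum_i\mathbb E\,D(p_{i,U_i}\|q_{i,U_i}),\qquad\eta(p)=\sum_i\mathbb E\,\eta(p_{i,U_i}).$$

Translating a pair of laws preserves the two classes, the divergence and $\eta$. Centering each conditional pair therefore yields

$$\Phi(p,q)\ge n\Phi^\star+\epsilon\sum_i\mathbb E\,\big|\mathbb E[(X_i,Y_i)\mid U_i]\big|^2.\tag{6}$$

*Step 3: a minimizer exists.* For $n=1$ we have $\eta(p)\le\log\mathbb E_p(X^2+Y^2)$. So $\Phi^\star$ is finite, and along a minimizing sequence the second moments, $D$ and $|\eta|$ are bounded. Pass to a subsequence along which $p_j\to p$ weakly on $\mathbb R^2$, and $q_j\to q$ weakly on its one-point compactification.

Divergence, mutual information and second moments are lower semicontinuous. Under bounded second moments, $h(X)$ and $h(Y)$ are upper semicontinuous. Since $\eta=h(X)+h(Y)-2I(X;Y)-\log(2\pi e)$, the limit $p$ has a density and finite $\eta$, and $\Phi(p,q)\le\Phi^\star$.

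A locally finite measure $m$ is a product exactly when

$$m(f\otimes g)\,m(f'\otimes g')=m(f\otimes g')\,m(f'\otimes g)$$

for all continuous, compactly supported $f,f',g,g'$. This property passes to the limit. So $e^{-cxy}p$ and $e^{-c'xy}q$ are product measures on $\mathbb R^2$. Replacing $q$ by its normalized absolutely continuous part does not increase $D(p\|q)$. We obtain a minimizer in $\mathcal F^1_c\times\mathcal F^1_{c'}$.

*Step 4: its marginals are Gaussian.* Take two independent copies of the minimizer, and apply the same rotation to $(X_1,X_2)$ and to $(Y_1,Y_2)$. The new pair of laws lies in $\mathcal F_c^2\times\mathcal F_{c'}^2$ and has $\Phi=2\Phi^\star$. So the conditional means in (6) vanish, for every rotation. Hence

$$\mathbb E[vY_1-uY_2\mid uY_1+vY_2]=0\quad\text{for all real }u,v,$$

and likewise for $X$. The characteristic function $\chi$ of $Y$ thus satisfies $v\chi'(u)\chi(v)=u\chi(u)\chi'(v)$. Fixing $v\neq0$ with $\chi(v)\ne0$ gives $\chi'(u)=\text{const}\cdot u\chi(u)$. So $Y$ is Gaussian, and so is $X$. Both are nondegenerate because $\eta(p)$ is finite.

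*Step 5: its value.* Let $g\in\mathcal F^1_{c''}$ be the Gaussian law with the marginals of $p$. We claim that $D(p\|\tilde q)\ge D(p\|g)$ for every $\tilde q\in\mathcal F^1_{c''}$.

We may assume that the left side is finite. Then $\log(\tilde q/g)=\varphi(x)+\psi(y)$ is finite almost everywhere and $p$-integrable. Truncate $\varphi$ and $\psi$ to $[-M,M]$. The sum $\varphi_M+\psi_M$ lies between $0$ and $\varphi+\psi$. By dominated convergence and equality of the marginals,

$$\mathbb E_p(\varphi+\psi)=\lim_M\mathbb E_g(\varphi_M+\psi_M)\le\lim_M\mathbb E_ge^{\varphi_M+\psi_M}-1=0,$$

which proves the claim.

Taking $c''=c$ and $\tilde q=p$ shows that $p$ is Gaussian. Taking $c''=c'$ and $\tilde q=q$ gives $D(p\|q)\ge\ell(\eta(p))$. By convexity, $\Phi^\star\ge\ell(\eta_0)-\lambda\eta_0$. Insert this in (6) and let $\epsilon\to0$. ∎

The next lemma bounds what a family of rectangles can reveal.

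**Lemma 6.** Let $T=N_{\tau,t}$ with $t\in[0,1)$. For each $k$, let $\mathcal U$ be a finite disjoint union of rectangles, with $T^k(\mathcal U)$ bounded away from zero. Let $\tilde T=T^k(\cdot\mid\mathcal U)$, and let $V$ be the rectangle containing $(X,Y)$. Suppose that, under $\tilde T$,

$$H(V|X)+H(V|Y)\le ks+o(k).$$

Then for each $l$ there is a law $q$ on $\mathcal U$ under which $(V,X)$ and $(V,Y)$ have the same laws as under $\tilde T$, and

$$D(q\|P_l^k)\le kG_l(\tau,t,s)+o(k).$$

In particular, $P_l^k(\mathcal U)\ge e^{-kG_l(\tau,t,s)-o(k)}$.

*Proof.* Change coordinates so that $T$ has standard marginals. Then $T\in\mathcal F_c^1$ with $c=t/(1-t^2)$, and $P_l\in\mathcal F^1_{\kappa_l}$.

Let $p_v\in\mathcal F_c^k$ be $T^k$ conditioned on the rectangle $v$. This law and its marginals have bounded densities and finite second moments. Let $q_v\in\mathcal F^k_{\kappa_l}$ be the coupling of its marginals given by Fact 1, and put $q=\sum_v\tilde T(v)q_v$.

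The function $\log(q_v/P_l^k)$ is the sum of an integrable function of $x$ and one of $y$. It therefore has the same mean under $p_v$ and $q_v$. Hence

$$D(q\|P_l^k)=D(\tilde T\|P_l^k)-\sum_v\tilde T(v)D(p_v\|q_v).\tag{7}$$

We have $D(\tilde T\|T^k)=O(1)$. Also, conditioning on $\mathcal U$ moves the mean of a sum of $k$ i.i.d. square-integrable terms by $O(\sqrt k)$. It follows that $D(\tilde T\|P_l^k)=kD(T\|P_l)+o(k)$ and $\eta(\tilde T)=k\log(1-t^2)+o(k)$. Thus

$$\sum_v\tilde T(v)\eta(p_v)=\eta(\tilde T)-H(V|X)-H(V|Y)\ge k\big(\log(1-t^2)-s\big)-o(k).$$

The value $\eta_0=\log(1-t^2)-s$ corresponds in (5) to $z=z_s$ and $r=te^{-s}$. By Lemma 5, the sum in (7) is at least $k\,d(te^{-s},z_s\kappa_l)-o(k)$. Now use (3). ∎

We also need typical sets. Fix $\tau$ and $\delta>0$, and use coordinates in which the marginals of $N_{\tau,t}$ are standard. The function $\log(N_{\tau,r_0}/P_0)$ is separable, and its mean under these marginals is $I_0(\tau)$. By the law of large numbers, there are sets $\mathcal X,\mathcal Y$ inside the ball of radius $2\sqrt k$, with $\nu$-measures tending to one, such that

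$$N_{\tau,r_0}^k\le e^{k(I_0(\tau)+\delta/2)}P_0^k\quad\text{on }\mathcal X\times\mathcal Y.\tag{8}$$

*Proof of Theorem 4.* Put $a=\sqrt{1-e^{-2R}}$ and write $\Gamma_l=\Gamma_l(\tau,a,\omega)$.

*Step 1: the formula.* We show that

$$e_\theta(R)=\min_{\tau,\omega}\{(1-\theta)\Gamma_0+\theta\Gamma_1\}.\tag{9}$$

Minimizing over the means gives the first term of (4), and the determinants give the next two. Put $u=\sigma_y\omega$, $v=\sigma_y\sqrt{1-\omega^2}$ and $z=\sigma_xv$. What remains is

$$\tfrac12[\Lambda_\theta]_{11}\sigma_x^2+\tfrac12[\Lambda_\theta]_{22}(u^2+v^2)-\theta ca\sigma_xu-\log z-1-\theta F(ce^{-R}z).$$

Minimizing over $u$, and then over $\sigma_x/v$, turns the quadratic part into $A_\theta z$. This proves (9).

The derivative in $\log z$ of the resulting function is

$$A_\theta z-1-\tfrac\theta2\big(\sqrt{1+4c^2e^{-2R}z^2}-1\big).$$

It is concave in $z$, equals $-1$ at zero, and tends to infinity because $A_\theta>\theta ce^{-R}$. So it is strictly increasing and has one root. The minimizer in (9) is therefore unique and continuous in $\theta$.

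Follow $\Gamma_1-\gamma-\Gamma_0$ along these minimizers. Either it is nonpositive at $\theta=0$, or it is nonnegative at $\theta=1$, or it vanishes in between. In each case we find $(\tau,\omega)$ with

$$\max\{\Gamma_0,\Gamma_1-\gamma\}\le E_\gamma(R).\tag{10}$$

By convexity in $\omega$, we may take $\omega=at$ with $t\in[0,r_1]$.

*Step 2: achievability.* The function $\Gamma_l+\frac12\log(1-\omega^2)$ is uniformly continuous on the box. Fix $\epsilon>0$ and a maximizing $\theta$. By Lemma 3 and (9), a large box, small cells and large $n$ give

$$\sum_ZP_0^n(Z)^{1-\theta}P_1^n(Z)^\theta\le e^{-n(e_\theta(R)-\epsilon)}.$$

A block costs $nR+o(n)$ nats. By Lemma 2(b), for large $n$ the decision held by any node at time $k$ can be based on at least $(1-\epsilon)k/n$ blocks. The Chernoff bound gives an exponent of at least $(1-\epsilon)(e_\theta(R)-\epsilon)-\theta\gamma$.

*Step 3: stopping the protocol.* Take $(\tau,t)$ from (10). Let $T=N_{\tau,t}$, and let $s>0$ correspond to $(a,t)$ in (2). Then

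$$\Gamma_l=G_l(\tau,t,s),\qquad\Gamma_0=I_0(\tau)+R-s.$$

Suppose that a sequence of protocols exceeds $E_\gamma(R)$. Then for some $\delta\in(0,s/4)$ and infinitely many $k$,

$$\alpha(k)\le e^{-k(\Gamma_0+4\delta)},\qquad\beta(k)\le e^{-k(\Gamma_1+4\delta)}.\tag{11}$$

We restrict attention to these $k$.

Cut the two-party transcript into a bounded number $J$ of pieces, each with at most $e^{\delta k/4}$ values. Let $\Pi_j$ consist of the first $j$ pieces. Define the levels

$$L_j^X=-\log T^k(\Pi_j\mid X),\qquad L_j^Y=-\log T^k(\Pi_j\mid Y).$$

They start at zero. Each increment is minus the logarithm of the conditional probability of one piece, so it exceeds $\delta k/2$ with probability at most $e^{-\delta k/4}$.

Stop at the last $j$ with $L_j^X+L_j^Y\le k(s-\delta)$. With probability tending to one, either $j=J$ or this sum exceeds $k(s-2\delta)$. Round both levels down to multiples $L',L''$ of $\delta k/2$. There are boundedly many possible triples $(j,L',L'')$. Hence, for one of them, the set

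$$\mathcal U=\big\{(x,y)\in\mathcal X\times\mathcal Y:\ 0\le L^X_j-L'<\tfrac{\delta k}2,\ \ 0\le L_j^Y-L''<\tfrac{\delta k}2\big\}$$

has $T^k$-probability bounded away from zero, and

$$L'+L''\le k(s-\delta),\qquad\text{and either}\quad j=J\quad\text{or}\quad L'+L''\ge k(s-3\delta).$$

The set $\mathcal U$ is a union of rectangles, at most one for each value of $\Pi_j$. Entropy is at most cross-entropy, so under $\tilde T$,

$$H(V|X)+H(V|Y)\le\mathbb E(L_j^X+L_j^Y)\le ks.$$

The same bound holds for any subfamily of these rectangles.

If $j=J$, each rectangle carries a decision. Keep the rectangles with the more likely decision, and apply Lemma 6 to the hypothesis under which that decision is wrong. This contradicts (11).

*Step 4: after the stop, the decision is forced.* Now let $L'+L''\ge k(s-3\delta)$, and let $q$ be the law given by Lemma 6 for $l=1$.

Consider a complete transcript that decides $H_1$, and let $v$ be its prefix. Intersect its rectangle with the rectangle of $v$ in $\mathcal U$, and call the result $A\times B$. Since $q$ and $\tilde T$ give the same law to $(V,X)$,

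$$q(A\times B)\le\frac{T^k(\Pi_j=v,\ X\in A)}{T^k(\mathcal U)}\le\frac{e^{-L'}\nu(A)}{T^k(\mathcal U)}.$$

In the same way, $q(A\times B)\le e^{-L''}\nu(B)/T^k(\mathcal U)$. Multiply the two bounds. Because $c_0=0$, we have $N^k_{\tau,r_0}=\nu\otimes\nu$, so (8) gives

$$q(A\times B)^2\le e^{-k(s-3\delta)+k(I_0+\delta/2)+o(k)}\,P_0^k(A\times B).$$

There are at most $e^{kR+o(k)}$ transcripts, and their rectangles are disjoint. By the Cauchy–Schwarz inequality and (11),

$$q(\text{decide }H_1)^2\le e^{k(R-s+I_0+7\delta/2)+o(k)}\alpha(k)\le e^{-k\delta/2+o(k)}.$$

So $q(\text{decide }H_0)\to1$. Fact 5 and Lemma 6 now give $\beta(k)\ge e^{-k\Gamma_1-o(k)}$, which contradicts (11). ∎

Theorem 4 also applies when every node senses.

**Corollary 7.** Let node $i=1,\dots,N$ observe $y_i(j)=g_i\Theta(j)+\zeta_i(j)$, where $g_i\ne0$ and the noises are i.i.d. standard Gaussian. Let $\Theta=0$ under $H_0$. Under $H_1$, let the $\Theta(j)$ be i.i.d. $\mathcal N(m,p)$, independent of the noises. Consider a cut $(\mathcal A,\mathcal A^c)$ whose average capacity is $R_{\mathcal A}\in(0,\infty)$ nats, and put $g=(\|g_{\mathcal A}\|,\|g_{\mathcal A^c}\|)^\top$.

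Then no batch protocol has, at any node, an exponent larger than $E_\gamma(R_{\mathcal A})$ computed for

$$P_0=\mathcal N(0,I),\qquad P_1=\mathcal N(mg,\ I+p\,gg^\top).$$

This is the optimal exponent, also in real time, if the links inside each side have unlimited capacity and connect that side over windows of bounded length.

*Proof.* Project the observations of each side onto its normalized gain vector. The two projections have law $P_l$. The orthogonal components are independent of them and have the same law under both hypotheses, so they act as randomization and can be fixed. The converse of Theorem 4 then applies to the two sides. Under the last assumption each side acts as one sensor with bounded delay, and the running detector applies. ∎

**Remarks on Theorem 4.** If $S_0=S_1$, formula (4) gives $E_0(R)=\frac18(m_1-m_0)^\top S_0^{-1}(m_1-m_0)$ for every $R$, the exponent in [1]. As $R\to\infty$, $e_\theta(R)$ tends to $-\log\int P_0^{1-\theta}P_1^\theta$. The formula is symmetric in the two sensors, so it does not matter which one quantizes. The time variation of the network enters only through $R$.

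## VI. Spatially Correlated Noise

We now allow $c_0>0$. Define

$$\mathcal V_\gamma(\tau)=\max\Big\{I_0(\tau),\ I_1(\tau)-\gamma,\ \max_{\substack{r_0\le t\le r_1\\0\le s\le R}}\min\big\{G_0(\tau,t,s),\ G_1(\tau,t,s)-\gamma,\ I_0(\tau)+R-s\big\}\Big\}.$$

**Theorem 8.** Let Assumption 1 hold, and let $0\le c_0\le c_1$. The optimal exponent over forward protocols is

$$E^{\mathrm{fwd}}_\gamma(R)=\inf_\tau\mathcal V_\gamma(\tau).$$

*Proof. Step 1: achievability.* Use one block of length $k$, and partition a large box of profiles into small product cells. The header gives the cell of the mean and standard deviation of sensor 2. Sensor 1 then knows the joint cell and includes it in its message. The outside of the box is negligible by Lemma 3.

Fix a representative $\tau$ in each cell. Always deciding $H_1$ in the cell gives exponent $I_0(\tau)$, and always deciding $H_0$ gives $I_1(\tau)-\gamma$. Here and below there is an error $\epsilon$ that vanishes with the cell size.

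For a pair $(t,s)$, take $a$ from (2). Sensor 1 quantizes as in Lemma 3, hashes the codebook at random into $e^{k(R-\epsilon)}$ bins, and sends the bin of $w$. Sensor 2 decides $H_1$ if some $w'$ in this bin has $\langle w',\hat y\rangle\ge at$.

A miss requires $\hat\omega<at$. A false alarm caused by $w$ itself requires $\hat\omega\ge at$. Since $ar_0\le at\le ar_1$, Lemma 3 and convexity give these events exponents of at least $G_1$ and $G_0$.

It remains to consider the other codewords. By rotation invariance, $\hat y$ is uniform given $\hat\tau$. Averaged over the hash, the probability of a false alarm caused by another codeword is at most

$$e^{-k(I_0-\epsilon)}\,(1-a^2)^{-k/2}\,e^{-k(R-\epsilon)}\,(1-a^2t^2)^{k/2}\,e^{o(k)}=e^{-k(I_0+R-s-2\epsilon)+o(k)}.$$

Fix a hash that does at least this well. Choose the best rule in each cell, and use Lemma 2(b).

*Step 2: setting up the converse.* Suppose that $E>\mathcal V:=\mathcal V_\gamma(\tau)$ for some $\tau$, and that for infinitely many $k$

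$$\alpha(k)\le e^{-kE},\qquad\beta(k)\le e^{-k(E+\gamma)}.\tag{12}$$

Choose $\delta>0$ with $4\delta<E-\mathcal V$. Put $s^\star=I_0+R-E$ and $s=s^\star+4\delta$. Then $s<R$ and $I_0+R-s>\mathcal V$.

If $s\ge0$, it follows that $\min\{G_0,G_1-\gamma\}\le\mathcal V$ at $(t,s)$ for every $t\in[r_0,r_1]$. Let $t^\star$ be the largest such $t$ with $G_0\le\mathcal V$. It exists because $G_0=I_0$ at $r_0$. By continuity, and because $G_1=I_1$ at $r_1$,

$$G_0(\tau,t^\star,s)\le\mathcal V,\qquad G_1(\tau,t,s)-\gamma\le\mathcal V\quad\text{for }t^\star\le t\le r_1.\tag{13}$$

If $s<0$, put $t^\star=r_1$.

Write $T_t=N_{\tau,t}^k$. Fix a most likely header value, and let $\mathcal Y'\subset\mathcal Y$ be the set on which it is sent. Then $\nu(\mathcal Y')$ is bounded away from zero. For $x\in\mathcal X$, let $A(x)$ be the set of points of $\mathcal X$ that send the same message as $x$ under this header. Define the level

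$$L_t(x,y)=-\log\,(O_t\mathbf 1_{A(x)})(y).$$

*Step 3: a high level forces $H_0$.* We claim that, for $t\in[r_0,r_1]$,

$$T_t\big(\mathcal X\times\mathcal Y',\ \text{decide }H_1,\ L_t\ge k(s^\star+\delta)\big)\to0.\tag{14}$$

This event is a union of rectangles $A\times B$, one for each message. Put $u=O_t\mathbf 1_A$ and $f=u\mathbf 1_B$. Then $T_t(A\times B)=\int f\,d\nu$, $u\ge f$, and $\mathbf 1_B\ge e^{k(s^\star+\delta)}f$. Read $r_0/t$ as $0$ if $t=0$. By Fact 2,

$$T_{r_0}(A\times B)=\int\mathbf 1_B\,O_{r_0/t}u\,d\nu\ge e^{k(s^\star+\delta)}\int f\,O_{r_0/t}f\,d\nu\ge e^{k(s^\star+\delta)}\,T_t(A\times B)^2 .$$

Sum over the messages, and use (8), (12) and the Cauchy–Schwarz inequality. The square of the probability in (14) is at most

$$e^{k(R-s^\star-\delta+I_0+\delta/2-E)+o(k)}=e^{-k\delta/2+o(k)}.$$

*Step 4: moving the correlation.* Write $Y=tx+\sqrt{1-t^2}\,Z$ with $Z\sim\nu$. Up to normalization, $e^{-L_t}$ is the integral of $\exp\big(-|x'-tY|^2/(2(1-t^2))\big)$ over $x'\in A(x)$. Here $|x|,|x'|\le2\sqrt k$ and $t\le r_1<1$. Differentiating under the integral gives

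$$\Big|\frac{dL_t}{dt}\Big|+|\nabla_ZL_t|^2\le C(k+|Z|^2),$$

with $C$ independent of $k$. So $\bar L_t(x)=\frac1k\mathbb E_ZL_t$ is Lipschitz in $t$, uniformly in $x$ and $k$. By Fact 4, $L_t/k-\bar L_t(X)\to0$ in probability.

Choose a finite grid from $t^\star$ to $r_1$ along which $\bar L_t$ changes by at most $\delta$ per step. Almost every $x\in\mathcal X$ satisfies one of the following:

1. $\bar L_t(x)\le s^\star+3\delta$ at $t=t^\star$;
2. $s^\star+2\delta\le\bar L_t(x)\le s^\star+3\delta$ at some grid point $t$;
3. $\bar L_t(x)\ge s^\star+2\delta$ at $t=r_1$.

If $s<0$, only case 3 occurs. Passing to a subsequence, one case and one $t$ hold on a set $\mathcal X'$ whose $\nu$-measure is bounded away from zero. By Fact 3, $T_t(\mathcal X'\times\mathcal Y')$ is also bounded away from zero.

In cases 1 and 2, the event $\{L_t\le ks\}\cap(\mathcal X\times\mathcal Y')$ has probability bounded away from zero. Its intersection with either decision is a union of rectangles, one for each message. For these rectangles $H(V|X)=0$ and $H(V|Y)\le\mathbb EL_t\le ks$, so Lemma 6 applies.

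In case 1, apply it to the more likely decision. By (13), either choice contradicts (12).

In case 2, (14) shows that the part deciding $H_0$ has probability bounded away from zero. Lemma 6 with $l=1$ and (13) contradict (12).

In case 3, (14) shows that $T_{r_1}(\text{decide }H_0)$ is bounded away from zero. Since $D(N_{\tau,r_1}\|P_1)=I_1$, a change of measure gives $\beta(k)\ge e^{-kI_1-o(k)}$. As $I_1-\gamma\le\mathcal V$, this too contradicts (12). ∎

The last result limits what interaction can add.

**Corollary 9.** Let Assumption 1 hold, and let $0\le c_0\le c_1$. Let $\bar E$ be the supremum of $\limsup-\frac1k\log P_0^e(k)$ over all batch protocols and nodes. Then

$$E_0^{\mathrm{fwd}}(R)\le\bar E\le E_0^{\mathrm{fwd}}(R+\mathcal C).$$

Moreover, $\bar E=\mathcal C$ if and only if $c_0=c_1$.

*Proof.* The lower bound is Theorem 8. For the upper bound, take $T=N_{\tau,t}$ with $t\in[0,1)$. Let $\mathcal U$ be the more likely decision region, divided into transcript rectangles. Under any input law, $H(V|X)$ is at most the number of nats sent by the second party, and $H(V|Y)$ is at most the number sent by the first. Lemma 6 with $s=R$ gives

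$$\bar E\le\max_lG_l(\tau,t,R).\tag{15}$$

Fix $\tau$. If $G_0\ge G_1$ at $t=r_0$, then $\bar E\le I_0$. If $G_1\ge G_0$ at $t=r_1$, then $\bar E\le I_1$. Otherwise $G_0=G_1\ge\bar E$ at some intermediate $t$. At rate $R+\mathcal C$ and with $s=R$, the third term in the minimum defining $\mathcal V_0(\tau)$ is $I_0+\mathcal C\ge\bar E$. In every case $\mathcal V_0(\tau)\ge\bar E$ at that rate.

If $c_0=c_1$, then $r_0=r_1$, and $\mathcal V_0(\tau)\ge\max_lD(N_{\tau,r_0}\|P_l)\ge\mathcal C$ for all $\tau$. If $c_0<c_1$, apply (15) to the tilted law of Section IV. Its correlation lies strictly between $r_0$ and $r_1$. So the subtracted term in (3) is positive for both hypotheses, and $\bar E<\mathcal C$. ∎

**Remarks on Corollary 9.** For two sensors with correlations of the same sign, the conclusion of [1] holds on a finite-rate network exactly when the LLR is separable. We do not determine the exact interactive or real-time exponent when $0<c_0<c_1$. We also do not treat correlations of opposite signs. For $N$ sensing nodes with several bottlenecks, Corollary 7 is only an upper bound.

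## VII. Summary

We found exact error exponents for two Gaussian sensors joined by a time varying network with finite-rate links. When the observations are uncorrelated under one hypothesis, a running LLR of quantized blocks is asymptotically optimal among all interactive protocols, and its exponent is an explicit function of the average minimum cut. When the observations are correlated with the same sign under both hypotheses, quantization with binning is optimal among forward protocols. In that case interaction can improve the Bayes exponent by no more than $\mathcal C$ extra nats per sample would.
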